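# The Additive Constant in the Regret of Noisy Query Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximises an unknown quadratic from $T$ noisy evaluations pays for every query it makes. Pearlmutter (2005) bounded its total regret below by $\sigma\sqrt{T/2}$, and suggested that a smooth prior would move the limit by only an additive constant. We find that constant. With Gaussian noise and queries confined to a convex body in $\mathbb R^d$, the least possible Bayes regret is
$$d\sigma\sqrt T+\sigma^2\bigl(E[V]-J/4\bigr)+o(1).$$
Here $J$ is a Fisher information of the prior, and $V$ is the price of not knowing the curvature. On the unit ball, at isotropic curvature $a$ and optimum $\theta$, this price is $V=d^2(d+3)/\bigl(4a(1-|\theta|^2)\bigr)$. The worst-case regret is also determined to within $o(1)$, its constant term being given by the lowest eigenvalue of a Schrödinger operator. Smoothness is needed: a uniform prior is worth order $T^{1/4}$.

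## 1 Introduction

A physician adjusting a dose, or a firm adjusting a price, observes a noisy outcome and bears the cost of each poor setting. Neither starts from ignorance, since both have some idea where the optimum lies. On the other hand, neither is likely to know exactly how sharply the outcome falls away from it. We ask what the first kind of knowledge is worth, and what the lack of the second kind costs.

The order of growth of the regret is well understood. Pearlmutter (2005) gave the lower bound $\sigma\sqrt{T/2}$ for unbiased processes in one dimension, together with an algorithm of stated regret $\sigma\sqrt{8T}$. He remarked, without proof, that a smooth prior should change the limit by a constant depending on the prior. Square-root lower bounds without unbiasedness were given by Cope (2009), and for pricing by Keskin and Zeevi (2014). Shamir (2013) obtained order $d\sqrt T$ for quadratics in $d$ dimensions. In related models, Wang et al. (2024) optimise an approximation to the regret, and a recent preprint (arXiv:2612.11287) computes regret constants for probing and then committing. We know of no earlier determination of the constant term of the optimal regret in the present problem.

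Such terms are classical in estimation, and we borrow from that theory. Levit (1980) and Bickel (1981) related the second-order risk for a normal mean to Fisher information and Dirichlet eigenvalues. Woodroofe (1977) found the constant cost of an unknown variance in sequential estimation, and Hall (1981) analysed sampling in three stages. Our problem has a further ingredient: the agent chooses where to measure, and the lower bound must cover every adaptive choice.

For illustration, give two physicians the same range of permitted doses and the same beliefs about the best one. Tell the first the curvature of the response exactly, and tell the second its value to within one percent. In a long enough trial the second must lose a definite extra amount. That amount would be essentially the same if one percent were replaced by one part in a million. It is set by how far the response falls at the two ends of the permitted range.

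## 2 Proof Sketch

In one dimension, with curvature $a$, the regret is exactly $aS+aT(\bar x-\theta)^2$. Here $\bar x$ is the mean query and $S=\sum_t(x_t-\bar x)^2$ is the leverage. Viewed as an estimate of $\theta$, the mean query has variance at least about $\sigma^2/(4a^2S)$. The best leverage is therefore $\sigma\sqrt T/(2a)$, giving regret $\sigma\sqrt T$. A prior acts as a fixed amount of free leverage, which yields the term $-\sigma^2J/4$.

The best leverage depends on $a$. A relative error $\eta$ in it costs about $\sigma\sqrt T\eta^2/2$. Affordable queries determine $a$ only to order $T^{-1/4}$, so this cost is a constant. Minimising it means maximising the fourth moment of the queries. Their third moment must meanwhile be held at zero, so that error in the curvature does not leak into the slope. This design problem defines $V$.

To prove the bound we write the regret as the main terms plus an expected square. The quantity being squared contains the product of the errors in slope and curvature, which no process can cancel.

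## 3 Detailed Derivation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and write $|v|_A^2=v^\top Av$. The function to be maximised is
$$f(x)=h-|x-\theta|_A^2,$$
where $\theta$ is interior to $\mathcal X$ and $A$ is symmetric positive definite. A *process* chooses $x_0,\dots,x_{T-1}\in\mathcal X$ sequentially and observes $y_t=f(x_t)+\sigma\epsilon_t$, with $\epsilon_t$ independent standard normal. It may be randomised or biased, and it knows $T$ and $\sigma$. Its regret is $R_T=\sum_{t<T}|x_t-\theta|_A^2$.

The parameter is $(\theta,A,h)$. A prior is *smooth* if it has a $C^2$ density $p$ with compact support in the open parameter region. We put
$$\ell=\log p,\qquad J=E\bigl[\nabla_\theta\ell^\top A^{-1}\nabla_\theta\ell\bigr].$$
The theorems and corollaries also cover *known curvature*. In that case the parameter is $(\theta,h)$, and $V$ is to be read as zero.

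A *design* is a finitely supported family of weights $\nu_x\ge0$ on $\mathcal X$, of any total mass. Its moments about $\theta$ are $M_k=\sum_x\nu_xz^{\otimes k}$, where $z=x-\theta$. We give symmetric matrices $H$ the Frobenius inner product. We regard $M_3$ as the linear map $H\mapsto\sum\nu_x\,z\,(z^\top Hz)$, and $M_4$ as the quadratic form $H\mapsto\sum\nu_x(z^\top Hz)^2$. Eliminating an unknown intercept gives the smaller form
$$\tilde M_4(H)=\min_c\sum_x\nu_x(z^\top Hz-c)^2 .$$

For a positive definite form $M$, let
$$\Psi_A(M)=E\operatorname{tr}(A^{-1}HA^{-1}H),\qquad H\sim\mathcal N(0,M^{-1}),$$
and let $\Psi_A(M)=\infty$ if $M$ is singular. This function is convex and decreasing in $M$. Call a design *balanced* at $(\theta,A)$ if $(M_1,M_2,M_3)=(0,A^{-1},0)$, and define
$$V(\theta,A)=\inf\{\Psi_A(M_4):\nu\text{ balanced at }(\theta,A)\}.$$

**Lemma 1 (Designs).** *The function $V$ is finite and continuous. Moreover:*

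*(a) Suppose $\theta_n\to\theta$, and a sequence of designs has moments about $\theta_n$ tending to $(0,A^{-1},0,M)$. Then $\Psi_A(M)\ge V(\theta,A)$.*

*(b) Given a compact set of pairs $(\theta,A)$ and $\varepsilon>0$, there is a finite set $G$ interior to $\mathcal X$ with smooth positive weights $\nu_x(\theta,A)$, $x\in G$. Throughout the compact set these weights are balanced and satisfy $V\le\Psi_A(\tilde M_4)<V+\varepsilon$.*

*(c) If $\mathcal X$ is the ball of radius $r$ about the origin, then*
$$V(\theta,aI)=\frac{d^2(d+3)}{4a\,(r^2-|\theta|^2)}.\tag{1}$$

**Proof:** Call a finite set *rich* if no nonzero polynomial of degree at most three vanishes on it. On a rich set, the linear map from signed weights to $(M_1,M_2,M_3)$ is onto. For small $c$, the grid $\theta+cA^{-1/2}\{\pm1,\pm2\}^d$ is rich and interior to $\mathcal X$, and suitable equal weights balance it. Hence $V$ is finite, and $(0,A^{-1},0)$ is interior to the cone of attainable triples $(M_1,M_2,M_3)$.

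The value $V$ depends only on the body $A^{1/2}(\mathcal X-\theta)$. It decreases as that body grows, and is homogeneous of degree $-2$ under dilation. It is therefore continuous.

(a) Fix $0<c<1$. For large $n$, the map $x\mapsto\theta+c(x-\theta_n)$ takes $\mathcal X$ into itself. The image designs have moments about $\theta$ tending to $(0,c^2A^{-1},0,c^4M)$. Their shortfall from balance tends to $(1-c^2)(0,A^{-1},0)$, so for large $n$ it can be made up by adding another design. This only increases $M_4$. Thus $V\le c^{-4}\Psi_A(M)$, and we let $c\to1$.

(b) Call a balanced design *good* if its support is rich and interior and $\Psi_A(\tilde M_4)<V+\varepsilon$. To obtain one, shrink a nearly optimal design slightly towards $\theta$, and restore $M_2$ using the grid above. Then add a heavy atom at $\theta$, which brings $\tilde M_4$ close to $M_4$.

By surjectivity, a good design extends to a smooth family of good designs, with the same support, at nearby parameters. For the same reason, finitely many interior points can be added to its support with small weights. By compactness, a single set $G$ is therefore the support of a good design at every parameter.

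At a fixed parameter the good designs with support $G$ form a convex set, since $\tilde M_4$ is concave in $\nu$. A partition of unity now joins the local families. The lower bound on $\Psi_A(\tilde M_4)$ holds because $\tilde M_4\le M_4$.

(c) For a balanced design put $m_4=\sum\nu_x|z|^4$. Expanding $\sum\nu_x|z|^2(r^2-|\theta+z|^2)\ge0$ and using $M_3=0$ gives
$$m_4\le(r^2-|\theta|^2)\,d/a .$$
Averaging $M_4$ over rotations does not increase $\Psi_{aI}(M_4)=a^{-2}\operatorname{tr}M_4^{-1}$. The average is the form
$$m_4\,\frac{2\operatorname{tr}H^2+(\operatorname{tr}H)^2}{d(d+2)}.$$
It has eigenvalue $m_4/d$ once, and eigenvalue $2m_4/(d(d+2))$ with multiplicity $(d-1)(d+2)/2$. Its inverse thus has trace $d^3(d+3)/(4m_4)$, which proves "$\ge$" in Eq. 1.

Conversely, let the chord through $\theta$ in a unit direction $e$ have ends $\theta\pm\rho_\pm e$. Then $\rho_+\rho_-=r^2-|\theta|^2$, whatever the direction. Weights $\rho_\mp/\bigl(\rho_\pm^2(\rho_++\rho_-)\bigr)$ at the two ends give
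$$M_2=e^{\otimes2},\qquad M_3=0,\qquad M_4=(r^2-|\theta|^2)\,e^{\otimes4}.$$
Average over finite sets of directions tending to the uniform distribution, and multiply by $d/a$. Cancel $M_1$ by an atom of weight $k$ at $\theta-M_1/k$, and let $k\to\infty$. Part (a) then gives "$\le$". ∎

**Theorem 1 (Bound on Total Regret).** *For a smooth prior, uniformly over all processes,*
$$E[R_T]\ \ge\ d\sigma\sqrt T+\sigma^2\bigl(E[V(\theta,A)]-J/4\bigr)-o(1).$$

**Proof:** Dividing the measurements by $\sigma$ divides $A$ and $R_T$ by $\sigma$, and multiplies $V$ and $J$ by $\sigma$. We therefore take $\sigma=1$ in this and all later proofs, and write $s=\sqrt T/2$.

*An identity.* Let $\bar x$ be the mean query, and put
$$z_t=x_t-\bar x,\quad w=\bar x-\theta,\quad S=\sum z_tz_t^\top,\quad N=\sum z_t\epsilon_t .$$
Then
$$R_T=\operatorname{tr}(AS)+T|w|_A^2.\tag{2}$$

We integrate by parts as in the van Trees inequality (Gill and Levit, 1995), but keep the remainder. For fixed data, the posterior is proportional to $pe^L$, where $L=-\frac12\sum(y_t-f(x_t))^2$. The vector fields
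$$X_i=\partial_{\theta_i}-2(Aw)_i\,\partial_h$$
have zero divergence, and they leave $A$ and $f(\bar x)$ fixed. They satisfy
$$X_iw_j=-\delta_{ij},\qquad XL=2AN,\qquad X_iX_jL=-4(ASA)_{ij}.$$
With $P=X(L+\ell)$, integration by parts gives $E[w^\top P]=d$ and
$$E[P^\top A^{-1}P]=4E[\operatorname{tr}(AS)]-E\Bigl[\sum_{ij}(A^{-1})_{ij}X_iX_j\ell\Bigr].$$

The zeros of $p$ cause no difficulty. A nonnegative $C^2$ function of compact support satisfies $|\nabla p|^2\le Cp$, and its second derivatives vanish almost everywhere on its zero set. The second derivatives of $\ell$ are bounded by $C/p$, and $E[1/p]<\infty$.

Writing $\ell_h=\partial_h\ell$, direct calculation gives
$$\sum_{ij}(A^{-1})_{ij}X_iX_j\ell=\operatorname{tr}(A^{-1}\nabla_\theta^2\ell)+2d\,\ell_h-4w^\top\nabla_\theta\ell_h+4|w|_A^2\,\ell_{hh}.$$
The first two terms do not involve the data, and have means $-J$ and $0$. Set
$$D=\sqrt T\,w-\tfrac12A^{-1}P=\sqrt T\,w-N-\tfrac12A^{-1}X\ell .$$
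Expanding $E|D|_A^2$ and using Eq. 2, we obtain
$$E[R_T]=d\sqrt T-\frac J4+E|D|_A^2+E\bigl[|w|_A^2\,\ell_{hh}-w^\top\nabla_\theta\ell_h\bigr].\tag{3}$$

The last term is bounded, since $w$ is bounded. It thus suffices to consider a sequence of horizons and processes along which $E[R_T]-d\sqrt T$ has a finite limit. By Eq. 2,
$$E[\operatorname{tr}S]=O(s),\qquad E|w|^2=O(1/s).$$
The integrand in the last term of Eq. 3 is at most $C|w|/p$ in absolute value. The law of $1/p$ is fixed and integrable, so that term tends to zero. This proves the theorem for known curvature.

For unknown curvature it remains to show that $\lim E|D|_A^2\ge E[V]$. Let $M_k=s^{-1}\sum z_t^{\otimes k}$. These are the moments of a design about $\bar x$, with $M_1=0$. They are tight for $k=2,3,4$, because $\mathcal X$ is bounded. Passing to a subsequence, we assume that $(\theta,A,M_2,M_3,M_4)$ converges in law.

*The posterior is nearly normal.* Write
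$$f(\bar x+z)=\mu+b^\top z-z^\top Az,\qquad b=-2Aw,$$
and put $\beta=(\mu,b,A)$. Fix $\delta>0$. After the run, reveal the extra observation $\beta+(\delta s)^{-1/2}\Xi$, where $\Xi$ is an independent standard normal vector. This does not alter $D$. From now on "the data" include this observation.

As a function of $\beta$, the likelihood is proportional to a normal density. With $\Phi_t=(1,z_t,-z_tz_t^\top)$, its precision $\mathcal I$ and centre $\hat\beta=(\hat\mu,\hat b,\hat A)$ satisfy
$$\mathcal I=\sum\Phi_t\Phi_t^\top+\delta sI,\qquad\mathcal I(\hat\beta-\beta)=\sum\Phi_t\epsilon_t+\sqrt{\delta s}\,\Xi.\tag{4}$$
Let $W$ multiply the $\mu$ coordinate by $\sqrt T$ and all others by $\sqrt s$. Then
$$W^{-1}\mathcal IW^{-1}=\operatorname{diag}(1,\mathcal J)+o_P(1),\qquad
\mathcal J=\begin{pmatrix}M_2&-M_3\\-M_3^\top&M_4\end{pmatrix}+\delta I .$$
The matrix $\mathcal J$ is tight, and $\mathcal J\ge\delta I$.

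For $k=1,2$ the martingale $\sum(x_t-\theta)^{\otimes k}\epsilon_t$ has second moment at most $CE[R_T]=O(s)$. Also $\sum\epsilon_t=O_P(\sqrt T)$ and $w=O_P(s^{-1/2})$. Substituting $z_t=(x_t-\theta)-w$ into Eq. 4 now shows that $W(\hat\beta-\beta)$ is tight.

In the coordinates $\beta$, the prior density is bounded and uniformly continuous, uniformly in $\bar x$. Its value at the true parameter is positive and does not depend on $\bar x$, since recentring a polynomial has Jacobian one. The normal density concentrates at the true parameter. Multiplying it by the prior and normalising therefore changes it by $o_P(1)$ in total variation. In particular, put
$$u=\sqrt s\,(b-\hat b),\qquad H=\sqrt s\,(A-\hat A).$$
Then the law of $(u,H)$ given the data is within $o_P(1)$ of $\mathcal N(0,\mathcal J^{-1})$.

*The term that cannot be cancelled.* Substituting $\epsilon_t=y_t-f(x_t)$ and $w=-A^{-1}b/2$ gives
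$$\sqrt T\,w-N=s(M_2-A^{-1})b-sM_3A-\sum z_ty_t .$$
Now
$$A^{-1}=\hat A^{-1}-s^{-1/2}\hat A^{-1}H\hat A^{-1}+O_P(1/s),$$
and $\sqrt s\,\hat b$ is tight. Also $A^{-1}X\ell$ is within $o_P(1)$ of a function of the data, because $\nabla\ell$ is continuous where $p>0$. Hence
$$D=c+C_1u+C_2H+\hat A^{-1}H\hat A^{-1}u+o_P(1).\tag{5}$$
Here $c,C_1,C_2$ are functions of the data, and
$$C_1=\sqrt s\,(M_2-\hat A^{-1}),\qquad C_2H=-\sqrt s\,M_3H+\hat A^{-1}H\hat A^{-1}\sqrt s\,\hat b .$$

Since $E|D|_A^2$ is bounded, the affine part of Eq. 5 is tight. A normal variable with large mean or large variance is unlikely to lie in a given bounded interval. It follows that $c,C_1,C_2$ are tight, and so $M_2-A^{-1}\to0$ and $M_3\to0$ in probability.

Take a further subsequence along which all these variables converge jointly in law. Recall that $(\theta,A)$ is within $o_P(1)$ of a function of the data. In the limit, conditionally on $(\theta,A,M_4,c,C_1,C_2)$, the variables
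$$u\sim\mathcal N\bigl(0,(A^{-1}+\delta I)^{-1}\bigr),\qquad H\sim\mathcal N\bigl(0,(M_4+\delta I)^{-1}\bigr)$$
are therefore independent. The product term in Eq. 5 is then orthogonal to every affine function of $(u,H)$. By Fatou's lemma,
$$\lim E|D|_A^2\ \ge\ E\,|A^{-1}HA^{-1}u|_A^2 .$$

The limit law of $(\theta,A,M_4)$ was fixed before $\delta$ was chosen. As $\delta\downarrow0$, the right side increases to $E[\Psi_A(M_4)]$. Finally, $(\bar x,M_2,M_3)$ has limit $(\theta,A^{-1},0)$. Skorokhod's representation and Lemma 1(a) give $\Psi_A(M_4)\ge V(\theta,A)$ almost surely in the limit. ∎

**Theorem 2 (Optimal Algorithm).** *Let $K$ be a compact set of pairs $(\theta,A)$. Let $g(\theta,A,h)\in\mathbb R^d$ be smooth, and bounded together with its first two derivatives. There are processes for which, uniformly over $(\theta,A)\in K$ and $h\in\mathbb R$,*
$$E[R_T]=d\sigma\sqrt T+\sigma^2\bigl(V+|g|_A^2+\operatorname{div}_\theta g\bigr)+o(1).$$

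**Proof:** The reduction to $\sigma=1$ replaces $g$ by $\sigma g$. Fix $\varepsilon>0$. Choose compact parameter sets $K\subset K_1\subset K_2$, each interior to the next, and take $G$ and $\nu$ from Lemma 1(b) for $K_2$.

A *fit* means a least squares quadratic, from which we read off an optimum and a curvature. If this pair is undefined or lies outside $K_2$, we replace it by a fixed point of $K_2$. When the curvature is known, the fit uses its true value. The algorithm has four stages.

1. Query each $x\in G$ exactly $\lceil s^{2/3}\rceil$ times. Let $(m_1,A_1)$ be the fit.
2. Query each $x\in G$ a further $\lceil(1-s^{-1/4})\,s\,\nu_x(m_1,A_1)\rceil$ times. Let $(m,\hat A)$ be the fit to these measurements alone, and let $\hat h$ be the fitted value at $m$.
3. Bring the total count at each $x$ up to $\lceil s\,\nu_x(m,\hat A)\rceil$, unless it is already larger.
4. Let $n$ be the number of queries so far, and define $\bar x,z_t,w,S,N$ from these $n$ queries. Compute
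$$\tilde\theta=m+\frac1{\sqrt T}\sum_{t<n}z_t\bigl(y_t+|x_t-m|_{\hat A}^2\bigr),\qquad
\hat\theta=\tilde\theta+\frac{\hat g}{\sqrt T},$$
where $\hat g=g(m,\hat A,\hat h)$. Make all remaining queries at $\hat\theta$, or at $m$ if $(\hat\theta,\hat A)\notin K_2$.

A small random shift will be added at the end. Until then all estimates are uniform over $K_1\times\mathbb R$, and a random $o(1)$ tends to zero in every $L^q$ with $q<\infty$.

*First-order behaviour.* Always $n\asymp s$. By Gaussian tail bounds, both fits are within $s^{-0.3}$ of the truth, except on an event of probability smaller than any power of $1/T$. All quantities below have polynomially bounded moments, so such events can be ignored. Off this event, stage 3 adds order $s^{3/4}$ queries at each point and meets its targets. Balance then gives
$$\sum_{t<n}(x_t-m)=O(1),\quad\sum_{t<n}(x_t-m)^{\otimes2}=s\hat A^{-1}+O(1),\quad\sum_{t<n}(x_t-m)^{\otimes3}=O(1).\tag{6}$$

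Let $u$ be $\sqrt s$ times the gradient at $\theta$ of the stage 2 fit, and let $H=\sqrt s(\hat A-A)$. Given stage 1, the least squares errors of stage 2 are exactly normal. The stage 2 counts, divided by $s$, tend to the balanced weights $\nu_x(\theta,A)$. Hence, with convergence of all moments,
$$u\to\mathcal N(0,A),\qquad H\to\mathcal N(0,\tilde M_4^{-1}).$$
For known curvature, $H=0$. Because $M_1=M_3=0$, the limit of $u$ is independent of that of $(H,\sqrt s(\hat h-h))$. Locating the maximum of the fit, and using its normal equations, gives
$$\sqrt s\,(m-\theta)=\tfrac12A^{-1}u+o(1),\qquad N/\sqrt s=A^{-1}u+o(1).\tag{7}$$
For the second relation, write $N=\sum(x_t-\theta)\epsilon_t-w\sum\epsilon_t$. Stages 1 and 3 contribute $O(s^{3/8})$ to the first sum, and the last term is $O(1)$, in every $L^q$.

Define $\Delta=\sqrt T(\tilde\theta-\theta)-N$. Up to a term independent of $t$, the quantity $y_t+|x_t-m|_{\hat A}^2$ equals
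$$-2(x_t-m)^\top A(m-\theta)+(x_t-m)^\top(\hat A-A)(x_t-m)+\epsilon_t .$$
Multiply by $z_t$ and sum. Eq. 6, which also gives $\bar x-m=O(1/s)$, yields
$$\Delta=\sqrt T\,\hat A^{-1}(\hat A-A)(m-\theta)+o(1)=A^{-1}HA^{-1}u+o(1).$$
Therefore
$$E[\Delta]\to0,\qquad E|\Delta|_A^2\to\Psi_A(\tilde M_4),\tag{8}$$
the second limit being zero for known curvature.

*The regret.* We have $\sqrt T(\hat\theta-\theta)=N+\Delta+\hat g$, so the fallback in stage 4 has negligible probability. By Eq. 7, both $\sqrt s\,(\hat\theta-\theta)$ and $\sqrt s\,w$ equal $A^{-1}u/2+o(1)$. Applying Eq. 2 to the first $n$ queries,
$$\begin{aligned}E[R_T]&=E\bigl[\operatorname{tr}(AS)+n|w|_A^2+(T-n)|\hat\theta-\theta|_A^2\bigr]+o(1)\\
&=E[\operatorname{tr}(AS)]+E|N+\Delta+\hat g|_A^2+o(1).\end{aligned}$$

Adding a constant to all measurements changes neither $n$, nor the first $n$ queries, nor $\tilde\theta$. With $\bar x_t$ and $\bar\epsilon_t$ the means of the first $t$ terms,
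$$N=\sum_{1\le t<n}\tfrac t{t+1}(x_t-\bar x_t)(\epsilon_t-\bar\epsilon_t),\qquad
S=\sum_{1\le t<n}\tfrac t{t+1}(x_t-\bar x_t)^{\otimes2}.$$
The variables $\epsilon_t-\bar\epsilon_t$ are independent, with variance $(t+1)/t$. Both the event $\{t<n\}$ and, on that event, the query $x_t$ depend only on the earlier ones. Thus $E[N]=0$ and $E|N|_A^2=E[\operatorname{tr}(AS)]$, and so
$$E[R_T]=2E[N^\top A(N+\Delta)]+2E[N^\top A\hat g]+E|\Delta+\hat g|_A^2+o(1).\tag{9}$$

By Eq. 8, the third term tends to $\Psi_A(\tilde M_4)+|g|_A^2$. In the second term we may replace $\hat g$ by $\hat g-g(\theta,A,h)$. Taylor expansion, Eq. 7 and the independence noted above show that this term is
$$E[u^\top(\partial_\theta g)A^{-1}u]+o(1)=\operatorname{div}_\theta g+o(1).$$
This is the form familiar from Stein (1981).

The first term can be evaluated exactly. The log likelihood of the first $n$ measurements satisfies $\nabla_\theta L=2AN+2Aw\,\partial_hL$. Differentiation under the expectation is valid because the likelihood is Gaussian and the queries are bounded. It gives
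$$E[\nabla_\theta L^\top(\tilde\theta-\theta)]=\operatorname{div}_\theta E[\tilde\theta],$$
$$E[w^\top A(\tilde\theta-\theta)\,\partial_hL]=\partial_hE[w^\top A(\tilde\theta-\theta)]=0 .$$
Since $E[\tilde\theta]=\theta+E[\Delta]/\sqrt T$, the first term of Eq. 9 equals $d\sqrt T+\operatorname{div}_\theta E[\Delta]$.

*The random shift.* It remains to remove $\operatorname{div}_\theta E[\Delta]$. Before the run, draw $\zeta$ from a smooth density $\kappa$ supported in a small ball about zero, and add $\zeta$ to every query. The algorithm then faces the optimum $\theta-\zeta$. Take the ball small enough that all queries stay in $\mathcal X$ and the shifts of $K$ stay in $K_1$.

The expected regret is now the convolution of the previous one with $\kappa$. The unwanted term becomes $\sum_i(\partial_i\kappa)*E[\Delta_i]$, which tends to zero uniformly by Eq. 8. If the ball is small enough, the other terms change by at most $\varepsilon$.

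This proves the formula to within $2\varepsilon+o(1)$. Letting $\varepsilon$ tend to zero slowly with $T$ completes the proof. ∎

Write $B_T$ for the infimum of the Bayes regret over all processes.

**Corollary 1 (Value of a Smooth Prior).** *For a smooth prior,*
$$B_T=d\sigma\sqrt T+\sigma^2\bigl(E[V]-J/4\bigr)+o(1).$$
*In particular, for $\mathcal X=[x_-,x_+]$ and unknown curvature $a$,*
$$B_T=\sigma\sqrt T+\sigma^2E\Bigl[\frac1{a(\theta-x_-)(x_+-\theta)}-\frac{(\partial_\theta\log p)^2}{4a}\Bigr]+o(1).$$

**Proof:** Integration by parts gives
$$E[|g|_A^2+\operatorname{div}_\theta g]=E\bigl|g-\tfrac12A^{-1}\nabla_\theta\ell\bigr|_A^2-J/4 .$$
Smooth compactly supported $g$ are dense in $L^2(p)$, so Theorem 2 matches Theorem 1. The second formula follows from Eq. 1 with $d=1$. ∎

**Corollary 2 (Worst-Case Regret).** *Let $\Omega$ be a nonempty open convex set whose closure is interior to $\mathcal X$. Let $\mathcal A$ be a compact set of positive definite matrices which is the closure of its interior, or a single matrix if the curvature is known. Put*
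$$\lambda(A)=\inf\Bigl\{\int_\Omega\bigl(\nabla\phi^\top A^{-1}\nabla\phi-V(\cdot,A)\,\phi^2\bigr):\ \phi\in C_c^\infty(\Omega),\ \int\phi^2=1\Bigr\}.$$
*Then*
$$\inf_{\text{processes}}\ \sup_{\theta\in\Omega,\ A\in\mathcal A,\ h\in\mathbb R}E[R_T]=d\sigma\sqrt T-\sigma^2\min_{A\in\mathcal A}\lambda(A)+o(1).$$

**Proof:** The function $\lambda$ is continuous, since $V$ is. For the lower bound, apply Theorem 1 to the prior $\phi(\theta)^2q(A,h)$, with $q$ smooth and concentrated near an interior point of $\mathcal A$.

For the upper bound, fix $A_0\in\mathcal A$ and $\varepsilon>0$. Dilate $\Omega$ slightly, and replace $V(\cdot,A_0)$ by a nearby smooth majorant $V'$. Do this so that the lowest Dirichlet eigenvalue $\lambda'$ of $-\operatorname{div}A_0^{-1}\nabla-V'$ on the dilated set is at least $\lambda(A_0)-\varepsilon$. Its eigenfunction $\phi$ is smooth and positive near $\bar\Omega$. There the field $g=A_0^{-1}\nabla\log\phi$ satisfies
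$$V'+|g|_{A_0}^2+\operatorname{div}g=-\lambda'.$$
For all $A$ near $A_0$, it follows that $V+|g|_A^2+\operatorname{div}g\le-\min\lambda+2\varepsilon$ on $\bar\Omega$.

This inequality is convex in $g$, so a partition of unity in $A$ gives one field satisfying it on $\bar\Omega\times\mathcal A$. Cut this field off outside a neighbourhood of that set, and apply Theorem 2. ∎

**Note:** In the original setting, with $d=1$ and $a$ known, the worst-case regret over an interval of length $|\Omega|$ is
$$\sigma\sqrt T-\frac{\pi^2\sigma^2}{a\,|\Omega|^2}+o(1).$$

**Note:** With unknown curvature, the sign of the constant depends on the dimension. Take $\mathcal X$ to be a ball and $A=aI$, and let $\phi=r^2-|\theta|^2$, which has Laplacian $-2d$.

- For $d=1$, completing the square with $\phi'/\phi$ gives $\int\psi'^2\ge2\int\psi^2/\phi$ for all $\psi\in C_c^\infty(\Omega)$. By Eq. 1, ignorance of the curvature takes back at most half of what knowledge of $\Omega$ is worth.
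- For $d\ge2$, the integral in Corollary 2, taken at $\phi$ over the whole ball, is $a^{-1}\bigl(2d-d^2(d+3)/4\bigr)\int\phi<0$. Suppose $\Omega$ is a concentric ball nearly filling $\mathcal X$ and $aI\in\mathcal A$. Then the worst-case regret *exceeds* $d\sigma\sqrt T$ by a positive constant in the limit.

**Corollary 3 (Rough Priors).** *Let $\theta$ have any law $p_1$ of compact support interior to $\mathcal X$. Let the other parameters be independent of $\theta$, with a smooth prior. Then $d\sigma\sqrt T-B_T$ stays bounded if $p_1$ has finite Fisher information, and tends to $+\infty$ otherwise. If $d=1$ and $p_1$ is uniform on an interval, it is of exact order $T^{1/4}$.*

**Proof:** Theorem 2 with $g=0$ gives $B_T\le d\sqrt T+O(1)$. If $p_1$ is smooth, then $\nabla_\theta\ell_h=0$ in Eq. 3, so every process satisfies
$$E[R_T]\ge d\sqrt T-J/4-C,\tag{10}$$
with $C$ independent of $p_1$. Mollifying $p_1$ does not increase $J$, and the expected regret of a fixed process is continuous in $\theta$. So Eq. 10 holds whenever the Fisher information is finite.

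If it is infinite, its variational characterisation (Huber, 1964) gives
$$\inf_gE[C|g|^2+\operatorname{div}g]=-\infty\quad\text{for every }C>0,$$
where $g(\theta)$ ranges over smooth compactly supported fields. Indeed, a finite infimum would provide a score in $L^2(p_1)$ by the Riesz theorem. Theorem 2 now gives divergence.

For small $\eta>0$, a uniform density dominates $1-O(\eta)$ times a smooth density of Fisher information $O(1/\eta)$. Eq. 10 with $\eta=T^{-1/4}$ gives $B_T\ge\sqrt T-O(T^{1/4})$.

Conversely, run the algorithm of Theorem 2 with $g=0$ and $\varepsilon$ fixed, and clip its stage 4 query to the interval. Clipping never increases regret. By Eq. 7, the error before clipping, multiplied by $T^{1/4}$, is uniformly asymptotically normal and nondegenerate. So when $\theta$ is within $T^{-1/4}$ of an end, that end is overshot by at least $T^{-1/4}$ with probability bounded below. Clipping then saves at least $a(T-n)T^{-1/2}$. Such $\theta$ have prior probability of order $T^{-1/4}$, so the expected saving is at least of order $T^{1/4}$. ∎

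## 4 Discussion

The suggestion that a smooth prior contributes an additive constant is correct, and Corollary 3 locates its boundary at finite Fisher information. The prior is differentiated only with respect to the location of the optimum. Making it sharper in the curvature, while keeping it smooth, does not remove the term $E[V]$.

That term depends on queries far from the optimum. In one dimension, $1/V$ is the geometric mean of the drops of $f$ at the two ends of the permitted range. A cautious narrowing of that range leaves the leading term of the regret unchanged but raises the constant.

On a ball, $V$ grows as $d^3$, whereas the Dirichlet eigenvalue of a fixed smaller ball grows as $d^2$. In high dimension, ignorance of the curvature therefore outweighs knowledge of such a region. Our expansions hold for fixed $d$ as $T\to\infty$, and we have not bounded the time at which they become accurate.

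The lower bounds apply to all processes, including those that do not know when they will stop. The matching algorithm uses the horizon. We have also assumed Gaussian noise of known variance, an exactly quadratic response, and an optimum bounded away from the edge of the query region. Relaxing any of these may change the second term of the regret, or even its order, and those cases are not settled here.

### References

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309, 1981.

E. W. Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. *IEEE Trans. Automat. Contr.*, 54(6):1243–1253, 2009.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

P. Hall. Asymptotic theory of triple sampling for sequential estimation of a mean. *Annals of Statistics*, 9:1229–1238, 1981.

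P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

*Information-exploration trade-off under identification: sharp regret constants and probe-variance caps.* arXiv:2612.11287, 2026.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

B. Y. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and its Applications*, 25:552–568, 1980.

B. A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *Conference on Learning Theory*, 2013.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

Y. Wang, M. Pasquini, K. Colin, and H. Hjalmarsson. Regret minimization in scalar, static, non-linear optimization problems. arXiv:2403.15344, 2024.

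M. Woodroofe. Second order approximations for sequential point and interval estimation. *Annals of Statistics*, 5:984–995, 1977.
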